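# Bayesian Optimization without Offline Data: The Value of Pretrained Features under a Matérn Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Bayesian optimization often models its target as $f=g\circ h$, where the feature map $h$ is learned offline and $g$ is a Gaussian process (GP). The analysis of JUMBO (Hakhamaneshi et al. 2021) assumes that $h$ is known exactly. We determine how much this knowledge is worth. We take $g$ to be a Matérn-$\nu$ process independent of the offline data, fix the dimensions, and measure expected cumulative regret under Gaussian noise in the worst case over $h$. For $\alpha$-Hölder features on $[0,1]^d$ known to uniform accuracy $\eta$, the optimal regret is, up to logarithmic factors,

$$\sqrt T+\min\{T\eta^{\min(\nu,1)},\;T^{(s+d)/(2s+d)}\},\qquad s=\alpha\min(\nu,1).$$

For tanh networks with a fixed architecture and bounded weights, regret $\sqrt T\,\mathrm{polylog}\,T$ is attainable with no offline data, for every $\nu>0$. For ReLU networks with only $2d+1$ units, offline data is worth a polynomial factor. These are statistical results: we do not claim that the algorithm is computationally efficient.

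## 1 Introduction

An expensive black-box function is rarely optimized in isolation. Evaluations of related functions are often available, and Multi-task Bayesian Optimization (MBO) uses them to save queries to the target (Swersky et al. 2013). A common approach trains a neural network on these evaluations and places a probabilistic model on its last layer (Perrone et al. 2018).

JUMBO (Hakhamaneshi et al. 2021) gives this approach a regret bound. It assumes that the target is a GP sample composed with the pretrained network, and its bound improves when the network compresses the search space. Such a bound does not tell us whether the offline data was necessary. The target has the same compositional structure whether or not the learner has seen the network, and a learner might exploit that structure from its own queries.

We prove upper and lower bounds, matching up to logarithms, that settle this question in the worst case over Hölder and analytic feature classes. For analytic features, a learner with no offline data is within a polylogarithmic factor of the best learner that is given the features. This covers JUMBO's tanh architecture with bounded weights. The resulting regret is polynomially below the a priori form of JUMBO's bound, even when that bound is given the exact features and the best partition. For features of finite smoothness, offline data is worth a power of $T$, which we identify.

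The main difficulty is the upper bound. The target may be rough, and its maximizers may fill a curved set of dimension $d-1$. We show that the near-optimal inputs nevertheless fall into a few small clusters in feature space. We then construct one partition of the inputs that resolves these clusters for every polynomial feature map at once, and bound its size by counting sign patterns. The learner never identifies $h$, and needs no injectivity or rank condition on it.

## 2 Background

We maximize $f$ over $\chi=[0,1]^d$. A query $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. Distances in feature space are measured in the sup norm, and $e_1$ is the first coordinate vector.

### 2.1 Matérn Gaussian Processes

The Matérn kernel $\kappa$ on $\mathbb R^m$ with smoothness $\nu>0$ is stationary, with spectral density

$$S(\omega)\asymp(1+|\omega|^2)^{-\nu-m/2}.$$

Its reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_\kappa$ is therefore equivalent to the Sobolev norm of $H^{\nu+m/2}(\mathbb R^m)$. We use the continuous version of the process and write $\bar\nu=\min(\nu,1)$.

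### 2.2 Bayesian Optimization

The cumulative regret is $R_T=\sum_{t\le T}(\max_\chi f-f(x_t))$. Standard bounds use the maximum information gain $\Psi_T(A)$ (Srinivas et al. 2010). This is the supremum of $\frac12\log\det(I+K)$ over Gram matrices $K$ of $T$ points of $A$, with repetitions allowed.

### 2.3 Multi-task Bayesian Optimization

JUMBO uses a *cold* GP on the inputs in a set $\chi_g$, and a *warm* GP on the features of all other inputs. If $t$ of its queries fall outside $\chi_g$, its regret bound is, up to logarithms,

$$\sqrt{T\{\Psi_{T-t}(\chi_g)+\Psi_t(h(\chi\setminus\chi_g))\}}.\tag{1}$$

We adopt the warm model, which is Assumption 2 of that paper, and allow pretraining to be imperfect.

**Assumption 1.** $f=g\circ h$, where $h:\chi\to[-1,1]^m$ is fixed and $g\sim\mathcal{GP}(0,\kappa)$.

**Assumption 2.** The learner receives a map $\hat h$ with $\sup_\chi\|\hat h-h\|\le\eta$. Both maps are fixed before $g$ is drawn.

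**Definition 1.** For a class $\mathcal H$ of feature maps, let

$$\mathcal R_T(\mathcal H,\eta)=\inf_{\text{algorithms}}\ \sup_{h\in\mathcal H,\ \hat h}\ \mathbb E R_T .$$

The algorithm knows $T,\kappa,\mathcal H,\eta$ and $\hat h$. The expectation is over $g$, the noise and any randomization.

The case $\eta=0$ is perfect pretraining. No offline dataset independent of $g$ can be more useful than this. The case $\eta=1$ permits $\hat h=0$ and represents having no offline data.

Fix $B\ge1$. For $0<\alpha<\infty$, let $\mathcal H^\alpha$ contain the maps $h:\chi\to[-1,1]^m$ whose derivatives up to order $j=\lceil\alpha\rceil-1$ are bounded by $B$, and whose derivatives of order $j$ are $(\alpha-j)$-Hölder with constant $B$. The analytic class $\mathcal H^\infty$ contains the maps with $|\partial^\gamma h_i|\le\gamma!\,B^{|\gamma|}$ for all coordinates $i$ and multi-indices $\gamma$.

We write $s=\alpha\bar\nu$ and $L=\log T$. Exponents at $s=\infty$ are understood as limits. Positive constants $c,C$ depend only on $d,m,\kappa$ and the feature class. Throughout, $T$ exceeds such a constant.

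## 3 Optimization with Unknown Features

The algorithm keeps a finite set of candidates. In each phase it partitions this set, fits a linear model on each part, and discards the candidates with low predictions.

### 3.1 Regression Model

Let $U$ be a compact set whose linear span has finite dimension $j$. A *barycentric spanner* is a list $u_1,\dots,u_j\in U$ such that every $u\in U$ is a linear combination of the list with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). By Cramer's rule, a list of maximum absolute determinant has this property.

We apply this notion to the set of plausible features.

**Definition 2.** Let $A\subset\chi$ be finite, let $p,n\ge1$ be integers, and let $w>0$. A polynomial $u$ of degree at most $p$ is *plausible* if $|u|\le2$ on $A$ and $u(A)$ can be covered by $n$ closed intervals of length $w$.

The restrictions of the plausible polynomials form a compact subset of $\mathbb R^A$. Choose a spanner $u_1,\dots,u_j$ of this set, and an ordered list of $n$ covering intervals for each $u_i$. The partition $\mathrm{Split}(A,p,n,w)$ places $x$ and $x'$ together if, for every $i$, the first interval containing $u_i(x)$ is also the first containing $u_i(x')$.

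Every plausible polynomial is nearly constant on each part. If the true features are close to plausible polynomials, then $g$ can be replaced on each part by a polynomial. The target is then close to a polynomial in $x$ on that part, even if the part is long or scattered.

### 3.2 Acquisition Procedure

Let $C_1,C_2$ be the constants in Lemmas 4 and 6. Set $p=\lceil\alpha\rceil$ if $\alpha<\infty$, and $p=\lceil\bar\nu^{-1}\log_2T\rceil$ otherwise. Define

$$D=\max\left\{\binom{p\lceil\nu\rceil+d}{d},\binom{\lfloor\nu\rfloor+m}{m}\right\},\qquad n=\lceil C_2L\rceil\left\lceil3D(48C_1DL^{3/2})^{1/\nu}\right\rceil^m.$$

All of $p,D,n$ are at most $L^C$. For phase $k\ge0$, put

$$\epsilon_k=2^{1-k}C_1L,\qquad\zeta_k=\frac{\epsilon_k}{24D},\qquad\lambda_k=\frac{2^{-k}}{24D},\qquad\rho_k=\lambda_k^{1/\nu},\qquad\delta_k=\lambda_k^{1/\bar\nu}.$$

These choices give

$$\delta_k\le\rho_k\le1,\qquad C_1L\rho_k^{\nu}=C_1L\delta_k^{\bar\nu}=\zeta_k/2.\tag{2}$$

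The algorithm runs in one of two modes, chosen at the start. A mode specifies a partition of the candidate set $A_k$, a function space $V$ of dimension at most $D$, and a final accuracy $\epsilon_*$.

**Cold mode** ignores $\hat h$. Cut $\chi$ into $C(\delta_k/3D)^{-d/\alpha}$ or fewer cubes, called patches, on which every coordinate of every $h\in\mathcal H^\alpha$ is within $\delta_k/(3D)$ of a polynomial of degree at most $p$. For each patch $Q$, apply $\mathrm{Split}(A_k\cap Q,p,n,\rho_k/D)$. Let $V$ be the polynomials in $x$ of degree at most $p\lfloor\nu\rfloor$, and let $\epsilon_*=T^{-s/(2s+d)}$.

**Warm mode** groups the points of $A_k$ by the grid cube of side $\rho_k$ that contains $\hat h(x)$. Let $V$ be the polynomials in $\hat h(x)$ of degree at most $\lfloor\nu\rfloor$, and let $\epsilon_*=\max\{T^{-1/2},48C_1DL\eta^{\bar\nu}\}$.

**Algorithm 1.** Let $A_0$ be a finite grid so fine that $h(A_0)$ is $T^{-1/\bar\nu}$-dense in $h(\chi)$ for all $h\in\mathcal H^\alpha$. For $k=0,1,\dots$, while $\epsilon_k>\epsilon_*$:

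1. Partition $A_k$ according to the mode.
2. For each part $P$, take a spanner of the evaluation functionals $\{v\mapsto v(x):x\in P\}$ on $V$. This gives at most $D$ nodes $x_j\in P$ and coefficients $|\ell_j(x)|\le1$ with $v(x)=\sum_j\ell_j(x)v(x_j)$ for all $v\in V$ and $x\in P$.
3. Query each node $\lceil6L/\zeta_k^2\rceil$ times, and call the average $\bar y_j$. On $P$, set $\hat f=\sum_j\bar y_j\ell_j$.
4. Set $A_{k+1}=\{x\in A_k:\hat f(x)\ge\max_{A_k}\hat f-\epsilon_k/4\}$.

Afterwards, query any remaining candidate repeatedly. Stop as soon as $T$ queries have been made.

### 3.3 Theoretical Analysis

**Theorem 1.** *Under Assumptions 1 and 2, let $d,m\ge1$, $\nu>0$, $\alpha\in(0,\infty]$ and $\eta\in[0,1]$. Put*

$$\Gamma_T=\sqrt T+\min\{T\eta^{\bar\nu},\;T^{(s+d)/(2s+d)}\}.$$

*Then $c\,\Gamma_T\le\mathcal R_T(\mathcal H^\alpha,\eta)\le L^C\,\Gamma_T$. The upper bound is attained by one of the two modes of Algorithm 1.*

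All proofs are in Appendix A. Up to logarithms, perfect pretraining is worth a factor $T^{d/(4s+2d)}$. Imperfect pretraining improves the exponent only when $\eta$ is polynomially smaller than $T^{-\alpha/(2s+d)}$.

When $\alpha\le\max(1,\nu)$, the target has every Hölder smoothness below $s$, and the exponent at $\eta=1$ is the classical one for such functions. The main content is the range $\alpha>\max(1,\nu)$. There $f$ in general has no Hölder smoothness above $\nu$, yet it can be optimized as if it had smoothness $s>\nu$.

The bound (1) behaves differently. Its count $t$ is not known in advance, so we consider its maximum over $t$.

**Proposition 2.** *Let both kernels in (1) be Matérn-$\nu$. Suppose $h$ is continuously differentiable and its Jacobian has rank $r\ge1$ somewhere. For every $\chi_g$ and all large $T$, the maximum of (1) over $0\le t\le T$ is at least $c_hT^{(\nu+r)/(2\nu+r)}$. Neither $c_h>0$ nor the threshold on $T$ depends on $\chi_g$.*

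## 4 Application: Neural Network Features

Let $\mathcal N_{\tanh}$ be the fully connected networks with a fixed architecture, tanh activations in every layer, and weights and biases in $[-W,W]$ for a fixed $W\ge1$.

Let $\mathcal N_{\rm ReLU}$ be the networks with $2d$ hidden ReLU units, one ReLU output unit, and weights, biases and output values in $[-1,1]$. If $m>1$, the other features are zero.

**Corollary 3.** *Under Assumptions 1 and 2, the optimal regrets are as follows, up to factors $L^C$.*

| Feature class | Exact features ($\eta=0$) | No offline data ($\eta=1$) |
|---|---|---|
| $\mathcal N_{\tanh}$ | $\sqrt T$ | $\sqrt T$ |
| $\mathcal N_{\rm ReLU}$ | $\sqrt T$ | $T^{(\bar\nu+d)/(2\bar\nu+d)}$ |

For illustration, take $d=9$, $m=4$ and $\nu=5/2$, the values in JUMBO's hyperparameter experiments. For a tanh network of rank four, Proposition 2 shows that (1) promises no better than $T^{13/18}$. Algorithm 1 attains $T^{1/2}L^C$ without seeing the network. For $\mathcal N_{\rm ReLU}$, no learner without offline data can guarantee better than order $T^{10/11}$.

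These comparisons concern large $T$. The power of $L$ grows with the dimensions, and the constants grow with $W$. The corollary is thus compatible with pretraining being useful at small budgets.

## 5 Related Work

**Transfer Learning in Bayesian Optimization:** Swersky et al. (2013) transfer information through multi-task kernels, and Perrone et al. (2018) through shared network features. Our model comes from Hakhamaneshi et al. (2021), who give no lower bound.

**Regret under a Known Kernel:** The Matérn information gain of the cube is $\Theta(T^{d/(2\nu+d)})$ (Janz et al. 2026). For the worst function in an RKHS ball, regret $\sqrt{T\Psi_T}$ is unavoidable up to logarithms (Scarlett et al. 2017; Ma and Scarlett 2026). The randomness of $g$ is therefore essential to Theorem 1. Under a GP prior, regret near $\sqrt T$ was shown in one dimension by Scarlett (2018), and with high probability for sufficiently smooth Matérn kernels by Iwazaki (2025). Grill et al. (2018) exploit the scarcity of near-optimal points of Brownian motion, an idea that Lemma 6 follows. These works know the covariance of the target. Ours is unknown, nonstationary and possibly degenerate.

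**Unknown Features and Kernels:** Djolonga et al. (2013) treat an unknown linear feature map by estimating it first. Ketabati Augustinsson and Bridges (2026) give no-regret guarantees for a finite library of input warps. Wang (2026) analyzes GP-UCB with estimated covariance parameters. We know of no earlier matching bounds that are uniform over a nonparametric class of unknown feature maps under a GP prior.

**Smooth and Composite Functions:** Local polynomial models give the optimal exponent for Hölder bandits (Liu et al. 2021). Elimination with approximately linear models follows Lattimore et al. (2020). The effective smoothness $\alpha\min(\nu,1)$ is familiar from composite regression (Juditsky et al. 2009; Schmidt-Hieber 2020), where the outer function also contributes a rate of its own. Our polynomial lower bound adapts the standard hidden-bump argument (Kleinberg 2004; Scarlett et al. 2017).

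## 6 Conclusion

We determined, up to logarithms, the worst-case value of pretrained features under an independent Matérn prior. It is at most polylogarithmic for uniformly analytic features, and polynomial for Hölder features and small ReLU networks. Offline data that carries information about $g$ itself lies outside this model. We leave open whether the cold mode has an efficient implementation, and whether a GP prior on $h$ removes the polynomial cost of finite smoothness.

## References

- Adler, R.; Taylor, J. 2007. *Random Fields and Geometry*. Springer.
- Awerbuch, B.; Kleinberg, R. 2008. Online linear optimization and adaptive routing. *JCSS*.
- Djolonga, J.; Krause, A.; Cevher, V. 2013. High-dimensional Gaussian process bandits. *NeurIPS*.
- Goldberg, P.; Jerrum, M. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
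- Grill, J.-B.; Valko, M.; Munos, R. 2018. Optimistic optimization of a Brownian. *NeurIPS*.
- Hakhamaneshi, K.; Abbeel, P.; Stojanovic, V.; Grover, A. 2021. JUMBO: Scalable multi-task Bayesian optimization using offline data. arXiv:2106.00942.
- Iwazaki, S. 2025. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.
- Janz, D.; Akhavan, A.; Tsybakov, A. 2026. Maximum effective dimension and information gain. arXiv:2608.24450.
- Juditsky, A.; Lepski, O.; Tsybakov, A. 2009. Nonparametric estimation of composite functions. *Ann. Statist.*
- Ketabati Augustinsson, E.; Bridges, R. 2026. No-regret Bayesian optimization with finite-library input-warped kernels. arXiv:2609.02993.
- Kleinberg, R. 2004. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.
- Lattimore, T.; Szepesvári, C.; Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
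- Liu, Y.; Wang, Y.; Singh, A. 2021. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.
- Ma, C.; Scarlett, J. 2026. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Perrone, V.; Jenatton, R.; Seeger, M.; Archambeau, C. 2018. Scalable hyperparameter transfer learning. *NeurIPS*.
- Scarlett, J. 2018. Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Scarlett, J.; Bogunovic, I.; Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Schmidt-Hieber, J. 2020. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*
- Srinivas, N.; Krause, A.; Kakade, S.; Seeger, M. 2010. Gaussian process optimization in the bandit setting. *ICML*.
- Swersky, K.; Snoek, J.; Adams, R. 2013. Multi-task Bayesian optimization. *NeurIPS*.
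- Wang, H. 2026. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049.
- Warren, H. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.

## A Proofs of Theoretical Results

We use two published facts.

**Gaussian suprema.** Let $u$ be a continuous centered Gaussian field on a fixed cube. Suppose that, for some $\theta,\delta\in(0,1]$,

$$\mathbb Eu(z)^2\le v^2,\qquad\mathbb E(u(z)-u(z'))^2\le v^2(\|z-z'\|/\delta)^{2\theta}.$$

Then $\mathbb E\sup|u|\le Cv\sqrt{\log(e/\delta)}$. The supremum has Gaussian tails, and is at most $Cv\sqrt{\log(T/\delta)}$ with probability at least $1-T^{-3}$. Here $C$ depends on $\theta$ and the cube. This follows from Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor 2007, Theorems 1.3.3 and 2.1.1).

**Sign patterns.** Any $M\ge d$ real polynomials of degree at most $p$, with $p\ge1$, realize at most $(8epM/d)^d$ sign vectors in $\{-1,0,1\}^M$ on $\mathbb R^d$ (Warren 1968; Goldberg and Jerrum 1995).

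### A.1 Upper Bound in Theorem 1

The first lemma records the local regularity of $g$.

**Lemma 4.** *Fix $\delta\in[T^{-1/\bar\nu},1]$. With probability at least $1-CT^{-3}$, on every subset of $[-2,2]^m$ of diameter at most $\delta$:*

*(a) the oscillation of $g$ is at most $C_1L\delta^{\bar\nu}$;*

*(b) $g$ is within $C_1L\delta^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.*

*Proof.* Write $g=g_{\rm lo}+g_{\rm hi}$, splitting the spectrum at $|\omega|=1/\delta$. With $\theta=\bar\nu/2$,

$$\int_{|\omega|>1/\delta}S\le C\delta^{2\nu},\qquad\int_{|\omega|>1/\delta}|\omega|^{2\theta}S\le C\delta^{2\nu-2\theta}.$$

Since $|e^{it}-1|^2\le4|t|^{2\theta}$, the supremum bound applies to $g_{\rm hi}$ with $v=C\delta^\nu$.

The field $g_{\rm lo}$ is smooth. The supremum bound applies to each of its derivatives of order $j$ with $\theta=1$ and $v^2=C\int_{|\omega|\le1/\delta}|\omega|^{2j}S$. For $j=1$, this is at most $C\delta^{2\bar\nu-2}\log(e/\delta)$. For $j=\lfloor\nu\rfloor+1$, it is at most $C\delta^{2\nu-2j}$.

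Hence, with the stated probability, throughout $[-2,2]^m$,

$$|g_{\rm hi}|\le CL\delta^\nu,\qquad|\nabla g_{\rm lo}|\le CL\delta^{\bar\nu-1},\qquad|\partial^\gamma g_{\rm lo}|\le CL\delta^{\nu-|\gamma|}\ \text{ for }|\gamma|=\lfloor\nu\rfloor+1.$$

The mean value theorem for $g_{\rm lo}$ gives (a), and Taylor's theorem gives (b). ∎

Next we extract independent local components from $g$. Fix a smooth function $\phi$ that equals $1$ on $[-\frac12,\frac12]^m$ and is supported in $(-1,1)^m$.

**Lemma 5.** *Let $\delta\le1$, and let $z_1,\dots,z_N$ have pairwise distances at least $2\delta$. Put $\phi_i(z)=\phi((z-z_i)/\delta)$. For a constant $c_0>0$, the kernel*

$$\kappa(z,z')-c_0^2\delta^{2\nu}\sum_i\phi_i(z)\phi_i(z')$$

*is positive semidefinite.*

*Proof.* Let $u=\sum_ia_i\phi_i$ with $\sum_i a_i^2=1$. The supports are disjoint, so $\|u\|_{H^j}^2\le C_j\delta^{m-2j}$ for every integer $j\ge0$. Interpolating between $j=0$ and $j=\lceil\nu+m/2\rceil$ by Hölder's inequality in the Fourier domain gives $\|u\|_\kappa^2\le C\delta^{-2\nu}$.

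For any points $y_l$ and real numbers $b_l$, Cauchy–Schwarz in the RKHS now gives

$$\Big(\sum_lb_lu(y_l)\Big)^2\le C\delta^{-2\nu}\sum_{l,l'}b_lb_{l'}\kappa(y_l,y_{l'}).$$

The maximum of the left side over $a$ is $\sum_i(\sum_lb_l\phi_i(y_l))^2$, which proves the claim. ∎

The following lemma holds uniformly over all feature sets, whatever their shape.

**Lemma 6.** *Fix a finite nonempty $Z\subset[-1,1]^m$ and $\epsilon\ge1/T$. With probability at least $1-CT^{-3}$, the set $\{z\in Z:g(z)\ge\max_Zg-\epsilon\}$ is covered by at most $C_2L$ cubes of side $(\epsilon\sqrt L)^{1/\nu}$.*

*Proof.* First consider $N$ independent Gaussians $Y_i$ with unit variance and arbitrary means. Put $b=\sqrt{2\log N}$ and $\tau=1/(b+2)$. We claim that

$$\Pr\big\{\#\{i:Y_i\ge\max_jY_j-\tau\}>20L\big\}\le2T^{-3}.\tag{3}$$

We may assume $N>20L$. Let $F(y)=\sum_i\Pr\{Y_i\ge y\}$, and choose $y$ with $F(y)=3L$. By independence, $\Pr\{\max_iY_i<y\}\le e^{-3L}$.

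The standard normal tail $\bar\Phi$ satisfies $-(\log\bar\Phi)'(t)\le\max(t,0)+1$. For $t\le b+1$ this gives $\bar\Phi(t-\tau)\le e\bar\Phi(t)$. For $t>b+1$ we have $\bar\Phi(t-\tau)\le\bar\Phi(b)\le1/N$. Therefore $F(y-\tau)\le3eL+1$.

Let $M$ count the indices with $Y_i\ge y-\tau$. Then

$$\mathbb Ee^M\le e^{(e-1)F(y-\tau)}\le e^{16L},$$

so $\Pr\{M>20L\}\le e^{-4L}$. This proves (3).

Now put $\delta=K(\epsilon\sqrt L)^{1/\nu}$ for a constant $K\ge1$ chosen below. It suffices to find a cover by $CL$ cubes of side $\delta$ and subdivide them. This is trivial if $\delta>1$.

Otherwise, color the cubes of the grid of side $\delta$ with $2^m$ colors, according to the parities of their indices. Fix a color, and let $Q_1,\dots,Q_N$ be its cubes that meet $Z$. Since $\delta\ge T^{-1/\nu}$, we have $\log N\le CL$, with $C$ independent of $K$.

Apply Lemma 5 to the centers of these cubes. On $Z$, the process $g$ has the law of

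$$g_0+c_0\delta^\nu\sum_i\xi_i\phi_i,$$

where the $\xi_i$ are independent standard normals, independent of the Gaussian vector $g_0$. On $Q_i$, we have $\phi_i=1$ and all other bumps vanish. Conditional on $g_0$, the variables

$$Y_i=\frac{\max_{Z\cap Q_i}g}{c_0\delta^\nu}$$

are therefore independent Gaussians with unit variance.

As $\tau\ge c/\sqrt L$, we can choose $K$ so that $\epsilon\le c_0\delta^\nu\tau$. Any $Q_i$ containing an $\epsilon$-optimal point then satisfies $Y_i\ge\max_jY_j-\tau$. Apply (3) and sum over the colors. ∎

The last lemma turns clusters in an unknown feature space into a partition that the learner can form.

**Lemma 7.** *If $D\ge\binom{p+d}{d}$, then $\mathrm{Split}(A,p,n,w)$ has at most $(16epnD/d)^d$ parts. Every plausible polynomial oscillates by at most $Dw$ on each part.*

*Proof.* The spanner has $j\le D$ members. Let $u$ be plausible, and write $u=\sum_i a_iu_i$ on $A$ with $|a_i|\le1$. For $x,x'$ in the same part,

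$$|u(x)-u(x')|\le\sum_{i\le j}|u_i(x)-u_i(x')|\le Dw.$$

The part containing $x$ is determined by the signs of the polynomials $u_i(x)-b$, where $b$ ranges over the endpoints of the intervals chosen for $u_i$. There are at most $2nD$ such polynomials. Pad the list to length $2nD\ge d$ and apply the sign-pattern bound. ∎

**Proof of the upper bound.** Fix $h$ and $\hat h$, and let $Z=h(A_0)$. In both modes $\epsilon_*\ge T^{-1/2}$. There are thus at most $CL$ phases, and in each of them $\delta_k/(3D)\ge T^{-1/\bar\nu}$, since $T$ is large.

*The patches exist.* For finite $\alpha$, use Taylor's theorem on cubes of side $c(\delta_k/3D)^{1/\alpha}$. For $\alpha=\infty$, use $\lceil dB\rceil^d$ equal cubes. The Taylor remainder about a center $x_0$ is then at most

$$(B\|x-x_0\|_1)^{p+1}\le2^{-p-1}\le T^{-1/\bar\nu}.$$

*The good event.* Apply Lemma 4 at the scales $1$, $T^{-1/\bar\nu}$ and all $\delta_k,\rho_k$. Apply Lemma 6 to $Z$ at every $\epsilon_k$. The set $Z$ and all these scales are deterministic, so the adaptivity of the algorithm plays no role.

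Require also that every completed average in step 3 is within $\zeta_k$ of the true value. Conditional on the past, each fails with probability at most $2T^{-3}$, and there are at most $T$ averages.

All these requirements hold together except with probability $CT^{-2}$. We always have $R_T\le2T\sup_{[-1,1]^m}|g|$, so by Cauchy–Schwarz the exceptional event contributes at most $C$ to $\mathbb ER_T$. From now on we work on the good event.

*The invariant.* Let $x^*$ maximize $f$ on $A_0$. We show by induction that

$$x^*\in A_k\qquad\text{and}\qquad f(x)\ge f(x^*)-\epsilon_k\ \text{ for all }x\in A_k.\tag{4}$$

For $k=0$, apply Lemma 4(a) at scale $1$ to the two halves of a segment in $[-1,1]^m$.

Assume (4) for $k$. By Lemma 6 and the definition of $n$,

$$h(A_k)\text{ is covered by }n\text{ cubes of side }\rho_k/(3D).\tag{5}$$

We claim that on every part $P$, the target is within $\zeta_k$ of an element of $V$. Let $N_k$ be the number of parts.

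*Cold mode.* On a patch $Q$, let $u:Q\to[-2,2]^m$ be a polynomial map of degree at most $p$ within $\delta_k/(3D)$ of $h$. By (5), each coordinate of $u$ maps $A_k\cap Q$ into $n$ intervals of length

$$\frac{\rho_k+2\delta_k}{3D}\le\frac{\rho_k}{D}.$$

Each coordinate is therefore plausible, and Lemma 7 shows that $u(P)$ has diameter at most $\rho_k$.

Let $G$ be the polynomial supplied by Lemma 4(b) on $u(P)$. For $x\in P$, Lemma 4 and (2) give

$$|f(x)-G(u(x))|\le|g(h(x))-g(u(x))|+|g(u(x))-G(u(x))|\le\zeta_k.$$

Since $G\circ u\in V$, the claim follows. Lemma 7 also gives

$$N_k\le C(\delta_k/3D)^{-d/\alpha}(16epnD/d)^d\le L^C\epsilon_k^{-d/s}.$$

*Warm mode.* The inequality $\epsilon_k>\epsilon_*$ implies $\eta\le\delta_k$. The set $\hat h(P)$ has diameter at most $\rho_k$, so the same estimate holds with $\hat h$ in place of $u$. By (5), $\hat h(A_k)$ lies in $n$ cubes of side $3\rho_k$. Hence $N_k\le4^mn\le L^C$.

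*Completing the induction.* In either mode, let $v\in V$ approximate $f$ on $P$ within $\zeta_k$. Then $|\bar y_j-v(x_j)|\le2\zeta_k$ at every node, so on $P$,

$$|\hat f-f|\le(2D+1)\zeta_k\le\epsilon_k/8.$$

Step 4 therefore keeps $x^*$, and every point it keeps has value at least $f(x^*)-\epsilon_k/2$. This is (4) for $k+1$.

*The regret.* Put $a=d/s$ in cold mode and $a=0$ in warm mode. Phase $k$ makes at most $N_kD\lceil6L/\zeta_k^2\rceil\le L^C\epsilon_k^{-2-a}$ queries. Each loses at most $\epsilon_k$ against $x^*$, and queries after the last phase lose at most $\epsilon_*$. By Lemma 4(a), $\max_\chi f-f(x^*)\le C_1L/T$. Summing the geometric series gives

$$\mathbb ER_T\le L^C\epsilon_*^{-1-a}+T\epsilon_*+CL.$$

This is at most $L^CT^{(s+d)/(2s+d)}$ in cold mode, and at most $L^C(\sqrt T+T\eta^{\bar\nu})$ in warm mode. Choose the mode with the smaller bound. ∎

### A.2 Lower Bound in Theorem 1

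For $0\le a\le1$, let $\sigma(a)^2=\mathbb E(g(ae_1)-g(0))^2$. Let $W_a$ be the oscillation of $g$ on a given segment of length $a$ parallel to $e_1$.

**Lemma 8.** *The function $\sigma$ is continuous, $\sigma(0)=0$, $\sigma(a)\ge ca^{\bar\nu}$, and $\mathbb EW_a\le C_3\sigma(a)$.*

*Proof.* The marginal spectral density along $e_1$ is comparable to $(1+|\omega|)^{-2\nu-1}$. Integrating $2(1-\cos a\omega)$ against it gives $\sigma(a)^2\asymp a^{2\bar\nu}$ for $\nu\ne1$, and $\sigma(a)^2\asymp a^2\log(e/a)$ for $\nu=1$.

In both cases, $\sigma(ta)\le Ct^{\bar\nu/2}\sigma(a)$ for $t\in[0,1]$. Apply the supremum bound with $\delta=1$ to $t\mapsto g(tae_1)-g(0)$, and use stationarity. ∎

**Lemma 9.** *There are lengths $a_T\to0$ with the following property. If $h(\chi)$ is a segment of length $a_T$ parallel to $e_1$, then every algorithm has $\mathbb ER_T\ge c\sqrt T$, even if it knows $h$.*

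*Proof.* Choose $a=a_T$ with $\sigma(a)=v:=c'/\sqrt T$, for a small constant $c'$. By stationarity, identify the segment with $[-a/2,a/2]$.

Write $g=g_{\rm e}+g_{\rm o}$ for the even and odd parts on this segment. They are jointly Gaussian and uncorrelated, hence independent. The oscillation of $g_{\rm e}$ is at most $W_a$, so it is at most $2C_3v$ with probability at least $1/2$. The variable $g_{\rm o}(a/2)$ has standard deviation $v/2$, so it exceeds $(2C_3+1)v$ with a positive constant probability.

When both events occur, $\max g\ge\max g_{\rm e}+v$. By Markov's inequality, there is an event $E$ of probability at least $c$ on which this holds and also $W_a\le Cv$. Neither constant depends on $c'$.

Fix a path $g\in E$, and let $\tilde g(z)=g(-z)$. A query with feature $z$ has regrets under $g$ and $\tilde g$ that sum to

$$2\max g-2g_{\rm e}(z)\ge2v.$$

The two laws of the history have KL divergence at most $TW_a^2/2$, which is at most $1/2$ for small $c'$. By Pinsker's inequality, their total variation distance is at most $1/2$. Regrets are nonnegative, so the two expected regrets sum to at least $vT$.

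Since $g$ and $\tilde g$ have the same law, averaging gives $\mathbb ER_T\ge\Pr(E)\,vT/2$. ∎

**Proof of the lower bound.** Every $\mathcal H^\alpha$ contains $h(x)=a_Tx_1e_1$. Lemma 9 with $\hat h=h$ gives the term $\sqrt T$. This completes the cases $\alpha=\infty$ and $\eta=0$.

Otherwise let $k=\lceil T^{1/(2s+d)}\rceil$. Divide $\chi$ into $N=k^d\ge2$ equal cubes, with interiors $Q_i$ and centers $q_i$. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$ with $0\le\psi\le\psi(0)=1$. Define

$$h_i(x)=a\,\psi(k(x-q_i))\,e_1,\qquad\hat h=0.$$

These pairs are admissible whenever $a\le\min\{\eta,ck^{-\alpha}\}$. For any sufficiently small constant $c'$, Lemma 8 provides such an $a$ with

$$\sigma(a)=v:=c'\min\{\eta^{\bar\nu},T^{-s/(2s+d)}\}.$$

Let $E$ be the event that $g(ae_1)-g(0)\ge v$ and $W_a\le20C_3v$, where $W_a$ refers to the segment from $0$ to $ae_1$. Then $\Pr(E)\ge0.15-0.05=0.1$. Since $\sqrt{N/T}\ge T^{-s/(2s+d)}$, we may choose $c'$ so that $W_a\le\frac12\sqrt{N/T}$ on $E$.

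Fix $g\in E$. Let $P_i$ be the law of the history for the target $g\circ h_i$, and let $P_0$ be its law for the constant target $g(0)$. Let $T_i$ count the queries in $Q_i$. The two targets agree outside $Q_i$ and differ by at most $W_a$ inside it. Thus

$$\mathrm{KL}(P_0\|P_i)\le\tfrac12W_a^2\,\mathbb E_0T_i.$$

Pinsker's and Jensen's inequalities, together with $\sum_iT_i\le T$, give

$$\frac1N\sum_i\mathbb E_iT_i\le\frac TN+\frac{TW_a}{2}\sqrt{\frac TN}\le\frac{3T}4.$$

Under $g\circ h_i$, each query outside $Q_i$ has regret at least $v$. The expected regret, averaged over $i$, is therefore at least $vT/4$.

Now average over $g$. Some fixed index $i$, which does not depend on $g$, has $\mathbb ER_T\ge vT/40$. Together with the $\sqrt T$ bound, this gives $c\,\Gamma_T$. ∎

### A.3 Proposition 2

The map $h$ is bi-Lipschitz on some $r$-dimensional disc in $\chi$. Put $\delta=T^{-1/(2\nu+r)}$, and let constants depend on $h$. The disc contains $N\asymp\delta^{-r}$ points that are $2\delta$-separated in the sup norm, both as inputs and after applying $h$. At least half of them lie in $\chi_g$, or at least half lie outside it.

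Apply Lemma 5 to that half, using the cold kernel in the first case and the warm kernel in the second. Its Gram matrix is at least $c\delta^{2\nu}I$. Querying each of these points $\lfloor T/N\rfloor$ times gives information gain at least

$$\frac N4\log\big(1+c\delta^{2\nu}\lfloor T/N\rfloor\big)\ge cT^{r/(2\nu+r)}.$$

Take $t=0$ in (1) in the first case, and $t=T$ in the second. ∎

### A.4 Corollary 3

On the strip $|\operatorname{Im}z|\le\pi/4$, we have $|\tanh z|\le1$ and $|\tanh'z|\le2$. By induction over the layers, all pre-activations stay in this strip on a complex neighborhood of $\chi$ that depends only on the architecture and $W$. Cauchy's estimates then give $\mathcal N_{\tanh}\subset\mathcal H^\infty$ for some $B$.

The networks in $\mathcal N_{\rm ReLU}$ are uniformly Lipschitz, so $\mathcal N_{\rm ReLU}\subset\mathcal H^1$ for some $B$. Theorem 1 gives all four upper bounds.

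Both classes contain maps whose range is a segment parallel to $e_1$ of any sufficiently small length: keep one active unit in each layer and scale its input weight. Lemma 9 gives the three $\sqrt T$ lower bounds.

For the remaining entry, repeat the proof in Section A.2 with $\alpha=\eta=1$ and

$$h_i(x)=\max\{0,\;a-2ka\|x-q_i\|_1\}\,e_1,\qquad a\le\frac1{2k}.$$

Each absolute value takes two ReLU units, and the outer maximum takes one. All weights and biases lie in $[-1,1]$, so $h_i\in\mathcal N_{\rm ReLU}$. The map vanishes outside $Q_i$ and has range $[0,a]e_1$, which are the only properties of $h_i$ that the proof uses. ∎
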